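# Optimal Pointwise Rounding for the Simplex Relaxation of Multi-phase Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex methods for multi-phase segmentation usually end by applying a fixed rule, such as a threshold or an argmax, at each point. We determine how well such a rule can perform on exact minimizers of the simplex relaxation, for $k+1\ge3$ phases, arbitrary nonnegative region descriptors and dimension $d\ge2$. The best possible worst-case approximation ratio is exactly $\lfloor (k+1)^2/4\rfloor$. It is attained by thresholding the lifted function of Brown, Chan and Bresson at level $0$. At any fixed level in $(0,1)$, the ratio is exactly $3$ for three phases and infinite for four or more. In general, a rule has finite ratio if and only if it compares individual coordinates with finitely many constants and never selects a label of weight zero. The lower bounds hold for smooth descriptors with a unique minimizer, at which the generalized coarea formula is nearly exact.

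## 1 Introduction

The two-phase segmentation problem can be solved by minimizing a convex functional and thresholding the result, as shown by Chan et al. [7]. The threshold can even be fixed in advance. This is special to minimizers, since a given level set of a general BV function may have infinite perimeter.

For more phases, Zach et al. [18] relaxed the labels to the probability simplex, and Chambolle et al. [6] gave a tighter relaxation. The customary way to recover a partition is to select the largest coordinate. Brown, Chan and Bresson [4] instead lift the representation of Lie et al. [14] and threshold the lifted function. Their Proposition 2 asserts that, if a generalized coarea formula holds at the minimizers up to an error $\epsilon$, then every threshold yields a partition within $\epsilon$ of the optimum.

The known a priori guarantees are of a different kind. Kleinberg and Tardos [11] obtained a factor $2$ on graphs, and Lellmann et al. [13] extended it to the continuous setting. These results apply to every feasible point, but the thresholds must be drawn at random or selected for the instance. Fixed rules are regarded as heuristics. Kappes et al. [10] note that nearest-label rounding has no guarantee, and [17, Example 4.5] shows that it can be arbitrarily bad for general graphical models. The oblivious rounding of Feige et al. [9] is a broader notion, which may use randomness and the whole fractional solution. To our knowledge, no finite guarantee was known for a fixed pointwise rule with three or more phases, nor a lower bound for all such rules beyond the integrality gap.

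We settle both questions for the simplex relaxation with nonnegative region descriptors in dimension $d\ge2$. At exact minimizers, the worst-case ratios between the rounded energy and the optimal energy are as follows.

| Rule | 3 phases | $k+1\ge4$ phases |
|---|---|---|
| argmax | $\infty$ | $\infty$ |
| threshold of [4], fixed $t\in(0,1)$ | $3$ | $\infty$ |
| threshold of [4], $t=0$ | $2$ | $\lfloor (k+1)^2/4\rfloor$ |
| best fixed pointwise rule | $2$ | $\lfloor (k+1)^2/4\rfloor$ |

We also characterize all rules with finite ratio. The lower bounds persist when the error in the coarea formula is arbitrarily small. Hence [4, Proposition 2] is false as stated, and no other fixed pointwise rule can repair it.

Section 2 fixes the notation. Section 3 proves the upper bounds by comparing a minimizer with its images under contractions of the simplex. Section 4 constructs the matching examples. Section 5 treats tighter relaxations, the lifted functional and color images, and Section 6 concludes.

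## 2 Segmentation problem and rounding rules

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $k\ge2$, and let $g_0,\dots,g_k\in L^1(\Omega)$ be nonnegative. We write $\Delta\subset\mathbb R^{k+1}$ for the probability simplex, $e_0,\dots,e_k$ for its vertices, and $\|\cdot\|$ for the $\ell^1$ norm. For a function $v$ with any number of components, put $J(v)=\sum_i|Dv_i|(\Omega)$. Standard facts on BV functions are taken from [1].

The simplex relaxation is

$$\min_{u\in BV(\Omega;\Delta)}\Big\{F(u):=J(u)+\int_\Omega g\cdot u\,dx\Big\}.\tag{1}$$

If $u=e_i$ on the sets $\Omega_i$ of a partition, then $F(u)=\sum_i\big(\operatorname{Per}(\Omega_i)+\int_{\Omega_i}g_i\big)$ is the segmentation energy of [4]. Its minimum over partitions is denoted by $F^*$. Every minimizer $u$ of (1) has $F(u)\le F^*$.

A *rule* is a Borel map $\rho\colon\Delta\to\{0,\dots,k\}$. It produces the partition $u^\rho(x)=e_{\rho(u(x))}$. Its *ratio* $\mathcal R(\rho)$ is the least constant such that

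$$F(u^\rho)\le\mathcal R(\rho)\,F^*$$

for all descriptors $g\ge0$ and all minimizers $u$ of (1). If there is no such constant, the ratio is infinite.

A rule is *supported* if $z_{\rho(z)}>0$ for all $z\in\Delta$. It is a *box rule* if there is a finite set $W\subset[0,1]$ such that $\rho(z)$ depends only on the signs, in $\{-,0,+\}$, of the numbers $z_i-s$ with $0\le i\le k$ and $s\in W$.

The lifted function associated with $u$ in [4, Section 5.2] is $\phi(x,\gamma)=\sum_{i>\gamma}u_i(x)$. Thresholding it at $t\in[0,1)$ and integrating in $\gamma$ gives the supported rule

$$\rho_t(z)=\max\{m: S_m(z)>t\},\qquad S_m(z)=\sum_{i\ge m}z_i .$$

In particular, $\rho_0$ selects the largest label of positive weight. The error in the generalized coarea formula is

$$\mathcal D(u)=\int_0^1F(u^{\rho_t})\,dt-F(u).$$

We have $\int_0^1u^{\rho_t}dt=u$ and $J(u^{\rho_t})\le2\sum_{m=1}^k\operatorname{Per}\{S_m(u)>t\}$. Also $2J(S_m(u))\le J(u)$, because $S_m(u)=1-\sum_{i<m}u_i$. Convexity and the scalar coarea formula therefore give

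$$0\le\mathcal D(u)\le(k-1)J(u).\tag{2}$$

## 3 Upper bounds at minimizers

The argument has three steps. We first describe maps that decrease $J$. We then use minimality to bound that decrease. Finally, we choose the maps so that the decrease measures the perimeter of the rounded partition.

### 3.1 Contractions of the simplex

Inequalities between pairs of points pass to total variations. For integrable vector-valued functions $y$ and $v$,

$$\|y(x)-y(x')\|\le\|v(x)-v(x')\|\ \text{ for all }x,x'\quad\Longrightarrow\quad J(y)\le J(v).\tag{3}$$

Indeed, the variation of a scalar function $f$ in a unit direction $\nu$ is the limit, as $h\downarrow0$, of $h^{-1}\int|f(x+h\nu)-f(x)|\,dx$ over $\{\operatorname{dist}(x,\partial\Omega)>h\}$. Its average over $\nu$ is a dimensional constant times $|Df|(\Omega)$.

Our first map is $\Pi y=y_+/\|y_+\|$. If $y,y'\in\mathbb R^{k+1}$ have the same coordinate sum $c>0$, then

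$$\|\Pi y-\Pi y'\|\le\|y-y'\|/c.\tag{4}$$

To see this, assume $\|y_+\|\ge\|y'_+\|$. Then, componentwise,

$$\Pi y-\Pi y'\le(y_+-y'_+)/\|y_+\|\le(y-y')_+/c.$$

A vector with sum zero has twice the norm of its positive part, so (4) follows.

Our second map drains mass from a nonempty proper set $A$ of labels. Let $N\colon\mathbb R_+^A\to\mathbb R_+^A$ preserve the componentwise order and satisfy $\|Ny\|=\|y\|-\mu(\|y\|)$, where $\mu\ge0$ is nondecreasing. With $m=|A^c|$ and $\mu_z=\mu(\|z_A\|)$, define $T\colon\Delta\to\Delta$ by

$$(Tz)_A=Nz_A,\qquad (Tz)_j=z_j+\mu_z/m\quad(j\notin A).$$

We claim that

$$\|Tz-Tz'\|+\frac2m|\mu_z-\mu_{z'}|\le\|z-z'\|.\tag{5}$$

This refines the principle of Crandall and Tartar [8] that maps preserving order and mass contract $\ell^1$.

As in [5], join $z$ to $z'$ inside $\Delta$ by moves that each change two coordinates and whose lengths add up to $\|z-z'\|$. By the triangle inequality, it suffices to treat $z'=z+s(e_i-e_j)$ with $s>0$.

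- If $i,j\notin A$, both sides of (5) equal $2s$.
- If $i,j\in A$, then $\mu_z=\mu_{z'}$. Both $Nz_A$ and $Nz'_A$ dominate $N(z_A-se_j)$ and exceed its mass by at most $s$, so their distance is at most $2s$.
- If $i\in A$ and $j\notin A$, put $\theta=\mu_{z'}-\mu_z\ge0$. The vector $Nz'_A-Nz_A$ is nonnegative with mass $s-\theta$, so $\theta\le s$. Hence
$$\|Tz'-Tz\|=(s-\theta)+(s-\theta/m)+(m-1)\theta/m=2s-2\theta/m.$$

The remaining case follows by exchanging $z$ and $z'$. From (3) and (5) we obtain

$$J(v)-J(Tv)\ge\frac2mJ(\mu_v)\qquad\text{for all }v\in BV(\Omega;\Delta).\tag{6}$$

### 3.2 A variational inequality

Let $u$ minimize (1), and fix $\beta\in\mathbb R_+^{k+1}$. Suppose we are given measurable sets $\Omega_i\subset\{u_i>0\}$ and, for each small $\delta>0$, a function $z^\delta\in BV(\Omega;\Delta)$ with

$$z^\delta\le u+\delta\beta\ \text{ in }\Omega,\qquad z_i^\delta-\delta\beta_i\le(u_i-\delta)_+\ \text{ in }\Omega_i.\tag{7}$$

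Put $y=(z^\delta-\delta\beta)_+$ and $c=1-\delta\|\beta\|$. The competitor $v=\Pi(z^\delta-\delta\beta)$ satisfies $v\le y/c$. By (3) and (4), it also satisfies $J(v)\le J(z^\delta)/c$. Since $g\ge0$, minimality gives $cF(u)\le J(z^\delta)+\int g\cdot y$, that is,

$$J(u)-J(z^\delta)+\int_\Omega g\cdot(u-y)\,dx\le\delta\|\beta\|F(u).$$

By (7), $u-y\ge0$ everywhere and $u_i-y_i\ge\min(u_i,\delta)$ on $\Omega_i$. Dividing by $\delta$ and using monotone convergence, we find

$$\liminf_{\delta\downarrow0}\frac{J(u)-J(z^\delta)}{\delta}+\sum_{i=0}^k\int_{\Omega_i}g_i\,dx\le\|\beta\|\,F(u).\tag{8}$$

### 3.3 Level sets and thresholds

*Box rules.* Taking $z^\delta=u$, $\beta=e_i$, $\Omega_i=\{u_i>0\}$ and the other sets empty in (8) yields

$$\int_{\{u_i>0\}}g_i\,dx\le F(u).\tag{9}$$

Next, for $s\ge0$, let $T_{i,s}$ be the draining map with

$$A=\{i\},\qquad \mu(y)=\min\big((y-s)_+,k\delta\big),\qquad Ny=y-\mu(y).$$

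The function $z^\delta=T_{i,s}u$ satisfies (7) with $\beta=\sum_{j\ne i}e_j$ and all sets empty. Moreover, $\mu(u_i)/(k\delta)\to1_{\{u_i>s\}}$ in $L^1$. Thus (6), (8) and lower semicontinuity give

$$2\operatorname{Per}\{u_i>s\}\le kF(u).\tag{10}$$

The same bound holds for $\{u_i\ge s\}$, by approximating $s>0$ from below, and trivially for $s=0$.

For a box rule, $u^\rho$ is determined by $2(k+1)|W|$ sets of these two types. By (3), $J(u^\rho)$ is at most twice the sum of their perimeters. If the rule is also supported, (9) bounds its data term. Hence

$$F(u^\rho)\le(k+1)(2k|W|+1)F(u).$$

*The threshold $t=0$.* For $1\le m\le k$, let $T_m$ drain a mass of at most $m\delta$ from $A=\{m,\dots,k\}$, emptying the lowest labels first:

$$(Ny)_i=\Big(y_i-\Big(m\delta-\sum_{m\le l<i}y_l\Big)_+\Big)_+,\qquad\mu(s)=\min(s,m\delta).$$

This $N$ preserves order. Put $z^\delta=T_1T_2\cdots T_ku$, so that $T_k$ acts first.

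Before $T_i$ acts, label $i$ receives at most $(k-i)\delta$. The map $T_i$ then replaces its mass $y_i$ by $(y_i-i\delta)_+$, and the later maps do not increase it. Label $0$ receives at most $k\delta$ in total. Therefore $z^\delta\le u+\delta\beta$, where

$$\beta_i=(k-2i)_+,\qquad\|\beta\|=\lfloor(k+1)^2/4\rfloor.$$

On $\Omega_i=\{\rho_0(u)=i\}$, the maps $T_k,\dots,T_{i+1}$ do nothing, so $z_i^\delta\le(u_i-i\delta)_+$ there. Since $i+\beta_i\ge1$, the second condition in (7) holds as well.

Let $\mu_m^\delta$ be the mass drained by $T_m$. It vanishes where $S_m(u)=0$. At a point where $S_m(u)>0$, it equals $m\delta$ for all small $\delta$. Thus $\mu_m^\delta/(m\delta)\to1_{\{S_m(u)>0\}}$ in $L^1$. Applying (6) at each stage gives

$$\liminf_{\delta\downarrow0}\frac{J(u)-J(z^\delta)}\delta\ge2\sum_{m=1}^k\operatorname{Per}\{S_m(u)>0\}\ge J(u^{\rho_0}).$$

Now (8) shows that $F(u^{\rho_0})\le\|\beta\|F(u)$.

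*Three phases.* Let $k=2$ and $0<t<1$, and suppose first that $\{u_0=1-t\}$ is null. Up to null sets, the phases of $u^{\rho_t}$ are $\Omega_0=\{u_0>1-t\}$, $\Omega_2=\{u_2>t\}$ and the remainder $\Omega_1$.

Put $z^\delta=T_{0,1-t}T_{2,t}u$. At most one of the two maps acts at any point. Indeed, where $u_2>t$ we have $(T_{2,t}u)_2\ge t$, and hence $(T_{2,t}u)_0\le1-t$. Consequently $z^\delta\le u+\delta(1,1,1)$, and $z_i^\delta\le u_i$ on $\Omega_i$. So (7) holds with $\beta=(1,1,1)$.

The two drained masses, divided by $2\delta$, converge to $1_{\Omega_2}$ and $1_{\Omega_0}$. By (6) and (8),

$$F(u^{\rho_t})\le2\operatorname{Per}(\Omega_0)+2\operatorname{Per}(\Omega_2)+\sum_i\int_{\Omega_i}g_i\,dx\le3F(u).$$

Only countably many $t$ were excluded. The bound extends to them because $\rho_t(z)$ is right-continuous in $t$ and $F$ is lower semicontinuous.

The following theorem collects these estimates.

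**Theorem 1.** *Let $g_0,\dots,g_k\in L^1(\Omega)$ be nonnegative, and let $u$ minimize (1).*

1. *Every set $\{u_i>s\}$ has perimeter at most $\frac k2F(u)$, and every supported box rule has finite ratio.*
2. *$F(u^{\rho_0})\le\lfloor(k+1)^2/4\rfloor\,F(u)$.*
3. *If $k=2$, then $F(u^{\rho_t})\le3F(u)$ for every $t\in(0,1)$.*

## 4 Examples and lower bounds

We now construct descriptors for which the unique minimizer takes prescribed values on prescribed regions. We then choose these values according to the rule. On graphs, gadgets that encode linear equations in relaxed solutions were given by Průša and Werner [16]. Here we need gadgets that work for the isotropic total variation, prescribe arbitrary real values, and have negligible energy.

### 4.1 Certificates

A *certificate* on an open set $U$ consists of fields $p_i\in C_c^\infty(U;\mathbb R^d)$ with $|p_i|\le1$ and nonnegative functions $\chi_i\in C_c^\infty(U)$, for $0\le i\le k$. A function $v\in BV(U;\Delta)$ *obeys* it if, for all $i$,

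$$Dv_i=-p_i|Dv_i|\qquad\text{and}\qquad v=e_i\ \text{ a.e. on }\{\chi_i>0\}.$$

In particular, $v_i$ is then locally constant on $\{|p_i|<1\}$.

Given a certificate on $\Omega$ and $\Lambda\in C_c^\infty(\Omega)$ with $\Lambda\ge\operatorname{div}p_i$ for all $i$, define the smooth descriptors

$$g_i=\Lambda-\operatorname{div}p_i+\sum_{a=0}^k(i-a)^2\chi_a\ \ge0.\tag{11}$$

For any $v\in BV$ with $\sum_iv_i=1$, integration by parts gives

$$F(v)=\int_\Omega\Lambda+\sum_i\Big(|Dv_i|(\Omega)+\int_\Omega p_i\cdot dDv_i\Big)+\sum_a\int_\Omega\chi_a\sum_i(i-a)^2v_i.\tag{12}$$

Hence, if some function obeys the certificate, the minimizers of (1) are exactly the functions that obey it. Testing with a constant partition also gives

$$\int_\Omega\Lambda\le F^*\le\int_\Omega\Lambda+k^2\sum_a\int_\Omega\chi_a.\tag{13}$$

### 4.2 Prescribing a value

We show that *for every $w\in\Delta$ there is a certificate on the unit ball which is obeyed by exactly one function, and this function equals $w$ near the boundary.* We call it a *pin* for $w$. It is assembled from cells of two kinds. The rigidity of the first kind is a version of the classical fact that a planar three-web has at most one abelian relation [2].

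*Comparison cells.* Fix distinct labels $a,b,c$ with $w_b,w_c>0$. On the ball $\{|x|<8\}$, put $r=|x|$ and $\sigma=|x-(1,0,\dots,0)|$. Let $h(r)=\min(1,(6-r)_+/4)$. Let $G$ be smooth, with $G=1$ on $(-\infty,3]$, $G=0$ on $[5,\infty)$ and $G'<0$ on $(3,5)$. Define

$$u=\begin{cases}e_a,&r<1,\\ w+w_bh(r)(e_a-e_b)+w_cG(\sigma)(e_a-e_c),&r>1.\end{cases}$$

Then $u$ is constant for $1<r<2$ and equals $w$ for $r>6$. For $2\le r\le6$ we have $u_a=w_a+\Theta$, where

$$\Theta=w_b(6-r)/4+w_cG(\sigma).$$

Note that $\nabla\Theta\ne0$ for $r>1$, because $\nabla r\cdot\nabla\sigma>0$ there.

Choose smooth cutoffs $\eta_0,\eta_1,\eta_2$ with values in $[0,1]$. They are to equal $1$ exactly on $\{1\}$, $[2,6]$, $[3,5]$ and to have compact support in $(\frac12,\frac32)$, $(\frac32,7)$, $(\frac52,\frac{11}2)$, respectively. Set

$$p_a=\eta_0(r)\nabla r-\eta_1(r)\frac{\nabla\Theta}{|\nabla\Theta|},\qquad p_b=-\eta_1(r)\nabla r,\qquad p_c=-\eta_2(\sigma)\nabla\sigma,$$

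and $p_l=-\eta_0(r)\nabla r$ for the other labels. Take $\chi_a\not\equiv0$ supported in $\{r<\frac12\}$, and let the other $\chi_i$ vanish. The function $u$ obeys this certificate.

Let $v$ be any function that obeys it. Then $v=e_a$ for $r<1$, and $v$ equals a constant $\bar v$ for $r>6$. The components other than $a,b,c$ are constant for $r>1$. Since spheres are connected, $v_b=f_b(r)$ and $v_c=f_c(\sigma)$ for nondecreasing functions $f_b$ and $f_c$. These rise from $0$ to $\bar v_b$ and $\bar v_c$, and their derivatives are supported in $[2,6]$ and $[3,5]$.

On $\{1<r<8,\ x_2>0\}$, the map $(r,\sigma)$ is a submersion onto the strip $\{1<r<8,\ |r-\sigma|<1\}$. Choose a smooth field $X$ there with

$$X\cdot\nabla r=w_cG'(\sigma),\qquad X\cdot\nabla\sigma=w_b/4.$$

Then $X\cdot\nabla\Theta=0$, so $X\cdot Dv_a=0$. As $Dv_a+Dv_b+Dv_c=0$, we obtain

$$w_cG'(\sigma)f_b'(r)+\tfrac14w_bf_c'(\sigma)=0\tag{14}$$

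in the sense of distributions on the strip.

On the connected set $\{3<\sigma<5,\ |r-\sigma|<1\}$, we may divide by $G'(\sigma)$ and separate variables. This gives $f_b'=\alpha w_b/4$ on $(2,6)$ for a constant $\alpha$. Inserting it in (14) gives $f_c'=-\alpha w_cG'$ on all of $(1,7)$. Thus $\bar v_c=\alpha w_c$ and $\bar v_b\ge\alpha w_b$, so that

$$\bar v_b/w_b\ge\bar v_c/w_c.\tag{15}$$

If $\bar v=w$, then $\alpha=1$ and $f_b$ has no jumps, whence $v=u$.

*The support cell.* Fix $a$ with $w_a>0$. Let $u=e_a$ for $r<1$ and $u=w$ for $r>1$. Take $p_a=\eta_0(r)\nabla r$. For $l\ne a$, take $p_l=-\eta_0(r)\nabla r$ if $w_l>0$, and $p_l=0$ otherwise. Choose the $\chi_i$ as before. Then $u$ obeys the certificate. Any function that obeys it equals $e_a$ for $r<1$ and a constant $\bar v$ for $r>1$, with $\bar v_l=0$ whenever $w_l=0$.

*Assembly.* Place scaled copies of these cells in disjoint closed balls inside the unit ball. We use one support cell, and one comparison cell for each ordered pair $b\ne c$ in the support of $w$. A third label $a$ is available because $k\ge2$.

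The region between the cells is connected, so all cells share the same $\bar v$. The support cell and (15) force $\bar v$ to be a multiple of $w$, hence equal to $w$. The function inside each cell is then determined, and the pin is complete.

### 4.3 Monotone chains

A *star* consists of a point $w\in\Delta$, finitely many pairwise disjoint label sets $A_q$, and chains

$$w=w^{q,0},\,w^{q,1},\dots,w^{q,n}\in\Delta.$$

Along chain $q$, the coordinates in $A_q$ must be nonincreasing and all others nondecreasing. The *length* of the star is $\ell=\sum_q\|w^{q,n}-w\|$. Let $\operatorname{ch}(\rho)$ be the number of pairs $(q,m)$ with $\rho(w^{q,m})\ne\rho(w^{q,m-1})$.

We show that *for every star and every $\epsilon>0$, there are descriptors of the form (11) for which (1) has a unique minimizer $u$, and*

$$F(u^\rho)\ge\frac{\operatorname{ch}(\rho)}{1+\epsilon}\,F^*\ \text{ for every rule }\rho,\qquad J(u)\le(\ell+\epsilon)F^*,\qquad F^*>0.\tag{16}$$

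Each chain will occupy a family of concentric spheres. Because the $A_q$ are disjoint, the optimal energy will be that of a single interface.

Let $\Gamma(r)$ be the area of a sphere of radius $r$. Choose disjoint closed balls $B_q\subset\Omega$ with centers $x_q$. Let $\omega$ be a smooth probability density with compact support in the connected open set $U=\Omega\setminus\bigcup_qB_q$.

There is a field $Z_q$, smooth away from $x_q$ and compactly supported in $\Omega$, with

$$Z_q=\frac{x-x_q}{|x-x_q|\,\Gamma(|x-x_q|)}\ \text{ on }B_q,\qquad Z_q=0\ \text{ on the other balls},\qquad\operatorname{div}Z_q=\delta_{x_q}-\omega.$$

To obtain it, cut off the radial field just outside $B_q$ and correct its divergence. This is possible because every function in $C_c^\infty(U)$ with mean zero is the divergence of a field in $C_c^\infty(U;\mathbb R^d)$ [3, §5].

Fix a small $R>0$ and put $L=\Gamma(R)$. Choose radii $R>r_1>\dots>r_n$ with $\Gamma(r_n)>L/(1+\epsilon)$. Take a smooth nondecreasing function $f$ that vanishes near $0$, equals $L$ on $[2R,\infty)$, and satisfies $f(r)\le\Gamma(r)$ for $r>0$, with equality exactly at $r_1,\dots,r_n$. Define

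$$H_q=f(|x-x_q|)Z_q,\qquad p_i^0=\sum_qH_q-2\sum_{q:\,i\in A_q}H_q,\qquad\Lambda^0=\sum_q\operatorname{div}H_q+2L\omega.$$

We have $\operatorname{div}H_q\ge-L\omega$, and each label lies in at most one $A_q$. Therefore

$$\operatorname{div}p_i^0\le\Lambda^0,\qquad\int_\Omega\Lambda^0=2L.$$

Let $\Sigma$ be the union of the spheres $\partial B(x_q,r_m)$. On $B_q$ we have $|p_i^0|=f/\Gamma$, and on $U$ we have $|p_i^0|=O(L)$. So, for $R$ small, $|p_i^0|\le1$ with equality exactly on $\Sigma$. The function

$$u^0=w+\sum_{q}\sum_{m=1}^n(w^{q,m}-w^{q,m-1})\,1_{B(x_q,r_m)}$$

satisfies $Du_i^0=-p_i^0|Du_i^0|$ and $J(u^0)\le\ell L$, by monotonicity of the chains.

It remains to enforce uniqueness. In each component $V$ of $\Omega\setminus\Sigma$, choose a point $y_V$. For small $\tau$, multiply all $p_i^0$ by a cutoff that vanishes on each $B(y_V,\tau)$, equals $1$ outside the balls $B(y_V,2\tau)$, and has gradient $O(1/\tau)$. Then insert in $B(y_V,\tau)$ a scaled pin for the value of $u^0$ on $V$.

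Exactly one function $u$ obeys the resulting certificate. It is determined inside each pin, and by connectedness it equals $u^0$ on the rest of each $V$.

The divergences have changed by $O(1/\tau)$ on balls of volume $O(\tau^d)$. We can therefore choose an admissible $\Lambda\ge\Lambda^0$ with $\int\Lambda=2L+O(\tau^{d-1})$. By (13) and scaling,

$$2L\le F^*\le2L+O(\tau^{d-1}),\qquad J(u)\le\ell L+O(\tau^{d-1}).$$

Each change of label along a chain contributes at least $2\Gamma(r_n)$ to $J(u^\rho)$. Taking $\tau$ small proves (16).

### 4.4 Choice of the chains

All stars below can be taken arbitrarily short. By (2) and (16), $\mathcal D(u)/F^*$ can then be made arbitrarily small.

*Rules that are not supported.* Suppose $\rho(w)=l$ and $w_l=0$. Use a constant chain at $w$, and add to $g_l$ a large nonnegative bump supported where $u=w$. The minimizer remains $u$. The value $F^*$ does not decrease, and it stays bounded because it is at most $F(e_i)$ for $i\neq l$. Since $F(u^\rho)$ is unbounded, $\mathcal R(\rho)=\infty$.

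*Rules that are not box rules.* For $y\in\Delta$, a sign vector $\varsigma$ and $\eta>0$, put

$$O(y,\varsigma,\eta)=\{z\in\Delta:\operatorname{sign}(z-y)=\varsigma,\ \max_i|z_i-y_i|<\eta\}.$$

Suppose each $y$ has an $\eta(y)$ such that $\rho$ is constant on each set $O(y,\varsigma,\eta(y))$. Finitely many of the cubes $\{\max_i|z_i-y_i|<\eta(y)\}$ cover $\Delta$. The corresponding numbers $y_i$ and $y_i\pm\eta(y)$ that lie in $[0,1]$ then exhibit $\rho$ as a box rule.

If $\rho$ is not a box rule, there are thus $y$ and $\varsigma\neq0$ such that $\rho$ is nonconstant on $O(y,\varsigma,\eta)$ for every $\eta$. Starting from any $\eta_0>0$, choose successively $z^m\in O(y,\varsigma,\eta_m)$ with

$$\rho(z^{m+1})\ne\rho(z^m),\qquad\eta_{m+1}=\min_{\varsigma_i\ne0}|z_i^m-y_i|.$$

Every coordinate is monotone along this sequence. Its initial segments are stars with one chain and arbitrarily many changes, so $\mathcal R(\rho)=\infty$.

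This applies to $\rho_t$ when $k\ge3$ and $0<t<1$. Indeed, no coordinate is constant on $\Delta\cap\{S_2=t\}$. For any finite $W$, this set therefore contains a point whose coordinates are all positive and outside $W$. A box rule is constant near that point, whereas $\rho_t$ is not. The same reasoning on $\{z_0=z_1>z_i\text{ for }i\ge2\}$ applies to argmax for all $k\ge2$, however ties are broken.

*Supported box rules.* We use a Sperner-type argument; see [15] for such arguments in hypergraph labeling. Write $W=\{0=s_0<\dots<s_M=1\}$, enlarging it if necessary. Put $C_0=\{0\}$ and $C_n=(s_{n-1},s_n)$ for $n\ge1$. For a nonzero vector $j\in\{0,\dots,M\}^{k+1}$, define

$$Q_j=\prod_iC_{j_i},\qquad\operatorname{lo}(j)=\sum_is_{(j_i-1)_+},\qquad\operatorname{hi}(j)=\sum_is_{j_i}.$$

If $\operatorname{lo}(j)<1<\operatorname{hi}(j)$, then $Q_j$ meets $\Delta$, and we let $\bar\rho(j)$ be the value of $\rho$ there. Otherwise, let $\bar\rho(j)$ be any $i$ with $j_i>0$. In both cases $j_{\bar\rho(j)}>0$.

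Choose $\theta_0>0$ smaller than $1/(k+1)$ and than all gaps of $W$, such that no value of $\operatorname{hi}$ lies in $(1-(k+1)\theta_0,1)$. For $z\in\Delta$ and $0<\theta<\theta_0$, set

$$j(z,\theta)_i=\min\{n:z_i-\theta\le s_n\}.$$

Since $\operatorname{hi}(j(z,\theta))\ge1-(k+1)\theta$, we have

$$\operatorname{lo}(j(z,\theta))<1\le\operatorname{hi}(j(z,\theta)).\tag{17}$$

The map

$$\Phi(z)=\frac1{\theta_0}\int_0^{\theta_0}e_{\bar\rho(j(z,\theta))}\,d\theta$$

is continuous by dominated convergence, and $\Phi_i(z)=0$ whenever $z_i=0$. So each face of $\Delta$ is covered by the closed sets $\{\Phi_i=\max_l\Phi_l\}$ indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [12], these $k+1$ sets have a common point $z$. At this point, $\bar\rho(j(z,\theta))$ takes all $k+1$ values as $\theta$ varies.

As $\theta$ decreases, each coordinate of $j(z,\theta)$ increases at most once, and by one. They cannot all increase, since then $\operatorname{hi}$ of the first vector would equal $\operatorname{lo}$ of the last, contrary to (17). Hence exactly $k+1$ vectors occur. They have distinct labels and the form

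$$j^0,\qquad j^m=j^{m-1}+e_{l_m}\quad(1\le m\le k),$$

with distinct $l_1,\dots,l_k$. All coordinates of $j^k$ are positive, because every label occurs. For $m\ge1$ we have $\operatorname{hi}(j^m)>\operatorname{hi}(j^0)\ge1$, so $\bar\rho(j^m)$ is the actual value of $\rho$ on $Q_{j^m}\cap\Delta$.

Now fix $m=\lfloor k/2\rfloor\ge1$, and let $A$ be the complement of $\{l_{m+1},\dots,l_k\}$. It has $m+1$ elements, and $j^m_i=j^k_i>0$ for $i\in A$. There is $w^*\in\Delta$ with

$$w_l^*=s_{j^m_l}\quad(l\notin A),\qquad w_i^*\in C_{j_i^m}\quad(i\in A),$$

because the coordinate sums of such vectors fill the interval $(\operatorname{lo}(j^k),\operatorname{hi}(j^m))$, which contains $1$.

For a small $\eta>0$, lower each positive $w^*_l$ with $l\notin A$ by $\eta$, and give the removed mass to a label in $A$. This produces a point $w\in Q_{j^m}\cap\Delta$. For each $i\in A$, form a chain from $w$ by moving mass $2\eta$ from $i$ to $l_{m+1}$, then from $i$ to $l_{m+2}$, and so on.

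For $\eta$ small, each chain visits $Q_{j^{m+1}},\dots,Q_{j^k}$ in order. Only coordinate $i$ decreases along the chain indexed by $i$. We have therefore constructed a star with

$$\operatorname{ch}(\rho)=(m+1)(k-m)=\lfloor(k+1)^2/4\rfloor.$$

*Three phases.* For $k=2$ and $0<t<1$, take $w=(1-t-\eta,\,2\eta,\,t-\eta)$, so that $\rho_t(w)=1$. Moving mass $2\eta$ from $0$ to $2$, from $1$ to $2$, or from $2$ to $0$ changes the label to $2$, $2$ or $0$, respectively. These three moves form a star with $\operatorname{ch}(\rho_t)=3$.

Together with (16) and Theorem 1, this proves our main result.

**Theorem 2.** *Let $d\ge2$ and $k\ge2$, and consider exact minimizers of (1) with nonnegative descriptors.*

1. *A rule has finite ratio if and only if it is a supported box rule.*
2. *Every rule satisfies $\mathcal R(\rho)\ge\lfloor(k+1)^2/4\rfloor$, and equality holds for $\rho_0$.*
3. *For $0<t<1$, we have $\mathcal R(\rho_t)=3$ if $k=2$ and $\mathcal R(\rho_t)=\infty$ if $k\ge3$.*

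*For any $\epsilon>0$, all the lower bounds remain valid when restricted to smooth descriptors for which (1) has a unique minimizer $u$ and $\mathcal D(u)\le\epsilon F^*$.*

## 5 Discussion

We now examine how the examples relate to other formulations of the problem.

### 5.1 Tighter convex relaxations

Tightening the relaxation does not remove the obstruction, provided that all minimizers are counted.

**Proposition 3.** *For each $g$, let $\tilde F\ge F$ be a convex functional on $BV(\Omega;\Delta)$ that agrees with $F$ on partitions, such as that of [6]. Then the lower bounds in items 1–3 of Theorem 2 hold for the ratio taken over all minimizers of $\tilde F$. Uniqueness is not asserted.*

*Proof.* Use the construction of Section 4.3 without pins. Write each step of a chain as

$$w^{q,m}-w^{q,m-1}=\sum_{i\in A_q,\ l\notin A_q}\pi_{qmil}\,(e_l-e_i),\qquad\pi_{qmil}\ge0.$$

Since the $A_q$ are disjoint, $\sum_{q,m,l}\pi_{qmil}\le w_i$. Give weight $\pi_{qmil}$ to the partition equal to $e_l$ in $B(x_q,r_m)$ and to $e_i$ outside. Give the rest of $w_i$ to the constant $e_i$.

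This expresses $u^0$ as a convex combination of partitions that obey the certificate. Each has energy $2L=\min F=F^*$, so $u^0$ minimizes $\tilde F$. Section 4.4 now applies as before. In the case of an unsupported rule, the added bump affects none of these partitions. □

### 5.2 Connection with functional lifting

Let $\psi_0,\dots,\psi_k$ be the Lagrange polynomials with nodes $0,\dots,k$, and let $K(\gamma)=\prod_i(\gamma-i)$. An admissible lifted function $\phi$ defines probability measures $\nu_x=-\partial_\gamma\phi(x,\cdot)$ on $[0,k]$. With multiplier $\lambda$ and penalty $\kappa>0$, the functional of [4] is

$$E(\phi)=F(v)+\int_\Omega\int\Big(\lambda K+\frac\kappa2K^2\Big)d\nu_x\,dx,\qquad v_i(x)=\int\psi_i\,d\nu_x.$$

On measures supported on the integers, it reduces to (1).

**Proposition 4.** *Let $g$ be given by (11), for a certificate obeyed by exactly one function $u$. For $\lambda=0$ and every $\kappa>0$, the unique minimizer of $E$ is the lifted function of $u$. Consequently, [4, Proposition 2] fails for each $k\ge2$ and each $t\in[0,1)$.*

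*Proof.* We have $\sum_iv_i=1$, so (12) applies whenever $E(\phi)<\infty$. Interpolation is exact on quadratics, and thus

$$\sum_i(i-a)^2v_i=\int(\gamma-a)^2\,d\nu_x\ge0.$$

It follows that $E(\phi)\ge\int\Lambda$. Equality holds exactly when $\nu_x$ is supported on the integers for a.e. $x$ and $v$ obeys the certificate.

With zero multipliers and penalties tending to infinity, all subproblems of [4] therefore have the same minimizer. Its coarea error is $\mathcal D(u)$, and thresholding it gives $u^{\rho_t}$. The rule $\rho_t$ is supported, so its examples in Section 4 have the form (11). We can choose one with $\mathcal D(u)<F^*/4$ and $F(u^{\rho_t})-F^*>F^*/2$. This contradicts the cited assertion with $\epsilon=F^*/4$. □

The assertion does hold for most thresholds, with a loss in the constant. If $u$ minimizes (1), Markov's inequality gives $F(u^{\rho_t})\le F^*+M\mathcal D(u)$ outside a set of $t$ of measure at most $1/M$.

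### 5.3 Color images

Ratios change when a common function is added to all descriptors, so the sharp constants above concern general descriptors. The failure of positive thresholds also occurs for the Mumford–Shah descriptors of a vector-valued image. For $k=3$, the following example has four phases and three channels.

**Proposition 5.** *Let $k\ge3$ and $0<t<1$, and let $c_0,\dots,c_k\in\mathbb R^k$ be affinely independent. There is a smooth image $I\colon\overline\Omega\to\mathbb R^k$ such that (1), with $g_i=|I-c_i|^2$, has a unique minimizer $u$, and $J(u^{\rho_t})=\infty$. Moreover, $\mathcal D(u)$ can be made arbitrarily small.*

*Proof.* Take a pin for a point $w$ with positive coordinates and $S_2(w)=t$. We modify its comparison cell with $(a,b,c)=(1,0,2)$ on a ball

$$B'=B(y,12R)\Subset\{2<r<6,\ \sigma>\tfrac{11}2,\ x_2<0\}.$$

Put $s=|x-y|/R$, $\theta=(x-y)/|x-y|$ and $\tilde s=(1+\xi(\theta))s$. Here $\xi\colon S^{d-1}\to[-\frac12,1]$ is smooth and equals $e^{-1/\theta_1^2}\sin(1/\theta_1)$ near $\{\theta_1=0\}$. We also require $\xi=1$ on an open cap that avoids $\pm y/|y|$.

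For small $\epsilon>0$, add to $u$ the term

$$\epsilon G(s)(e_2-e_1)+\epsilon G(\tilde s)(e_1-e_3).$$

In the definition of $p_1$, replace $\Theta$ by $\Theta+\epsilon(G(\tilde s)-G(s))$. Add $\eta_2(s)\nabla s/|\nabla s|$ to $p_2$, and subtract $\eta_2(\tilde s)\nabla\tilde s/|\nabla\tilde s|$ from $p_3$. The new $u$ takes values in $\Delta$ and obeys the new certificate.

Suppose $v$ also obeys it. Equation (14) was derived in $\{x_2>0\}$, where nothing has changed. Section 4.2 therefore still gives $v=u$ outside $\{s\le11\}$, and $v_i=u_i$ everywhere for $i\notin\{1,2,3\}$. In $B'$, $v_2$ is a function of $s$ and $v_3$ is a function of $\tilde s$.

On the cone over the cap we have $\tilde s=2s$, and the vectors $\nabla s$ and $\nabla\Theta$ are independent. There the measure

$$D(v_1-u_1)=-D(v_2-u_2)-D(v_3-u_3)$$

is parallel to both vectors, so it vanishes. The two terms on the right have disjoint supports in the cone, so each vanishes there. Every relevant level set of $s$ and $\tilde s$ meets the cone, and hence $v=u$.

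On $\{3<s<5\}$ we have $S_2(u)=t+\epsilon(G(s)-G(\tilde s))$. Thus $\rho_t(u)\ge2$ there exactly when $\xi(\theta)>0$, and this set has infinite perimeter.

Place a small copy of the pin in $\Omega$, extend $u$ by $w$, and define $g$ by (11). By (2), $\mathcal D(u)$ tends to zero with the size of the copy. Finally, solve

$$|I-c_i|^2-|I-c_0|^2=g_i-g_0\qquad(1\le i\le k),$$

which is an invertible linear system for $I(x)$. Replacing $g_i$ by $|I-c_i|^2$ changes $F$ only by a constant. □

## 6 Conclusion

For exact minimizers of the simplex relaxation with nonnegative descriptors, we have identified the fixed pointwise rules that carry an approximation guarantee. The best guarantee is $\lfloor(k+1)^2/4\rfloor$, and it is achieved by selecting the largest label of positive weight. Randomized rounding achieves a factor $2$ [11, 13], so the cost of fixing the rule in advance grows quadratically with the number of phases.

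Two questions remain open. Our upper bounds use exact minimality, and the optimal rule tests whether a coordinate vanishes, so the bounds do not directly cover numerical iterates. Our lower bounds also do not determine the ratios for gray-scale descriptors $(c_i-I)^2$, which may be smaller.
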